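# Asymptotic Validity of Permutation Tests for Dominance: A Characterization by Möbius Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether an act is undominated with respect to a class of utility functions is often tested by resampling the pooled observations. This is known to work for first-order stochastic dominance, and to fail for some other orders when sample sizes differ. We locate the boundary. Consider an order generated by continuous utilities on a compact metrizable space. Its permutation test is pointwise asymptotically valid for all generating Donsker classes, all sample size ratios and all levels below 1/2 if and only if its continuous utilities are closed under increasing *Möbius transformations*. The same holds for the pooled bootstrap. The condition admits orders beyond first-order dominance, including orders with only risk-averse utilities. We (I) determine the valid orders closest to expected utility and to second-order dominance, (II) show that among the orders requiring prudence of at least $\kappa$ times risk aversion, $1\le\kappa<2$, only $\kappa=3/2$ qualifies, and (III) show that, among regular positive kernels, only the logistic ones make the smoothed Kolmogorov–Smirnov test valid at all such ratios and levels.

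## 1. Introduction

We study the permutation test that Jansen, Schollmeyer, Augustin and Rodemann (2025) propose for *empirical decision problems*. An agent has observed the consequences of several acts and has specified a class of utility functions. To check whether one act is dominated by another, the agent computes the largest empirical advantage of the first act over this class. The result is compared with the values obtained by reshuffling the observations. We ask for which notions of dominance this procedure keeps its level in large samples.

**Example 1.** A shop hands out four kinds of scratch cards.

| Card | Pays 0 | Pays 1 | Pays 2 | Pays 3 |
|---|---|---|---|---|
| A | 1/2 | 0 | 1/2 | 0 |
| B | 0 | 1 | 0 | 0 |
| A′ | 1/4 | 0 | 3/4 | 0 |
| B′ | 0 | 3/4 | 0 | 1/4 |

Every risk-averse customer weakly prefers B to A. Every customer with a utility $x/(x+t(3-x))$, $t>0$, weakly prefers B′ to A′. Neither pair is ranked by first-order stochastic dominance (FSD). Suppose that in each pair the better card has been observed four times as often as the worse one. Can the permutation test be trusted not to deny these rankings too often?

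### 1.1 Motivation and Background

The framework of Jansen et al. (2025) covers a range of orders between FSD and expected utility (EU). Their Theorem 2(iii) states asymptotic validity for Donsker classes under a least-favorability condition, their Assumption 4. They then argue that this condition holds automatically.

That argument identifies the Gaussian limit of the two-sample process with the limit of its permuted version. The two limits weight the populations in opposite ways, so they can differ when the populations do. For the first pair in Example 1, a test of nominal level 5% asymptotically rejects at least 19% of the time.

One might conclude that the theorem can be freed from its assumption only for FSD. The second pair shows otherwise. There the test keeps its asymptotic level, and it does so for all other lotteries ranked by the same utilities.

### 1.2 Related Work

On the positive side, the closest work is Bugni, Canay and Kim (2026). Building on Caughey et al. (2023), they prove finite-sample validity for null hypotheses that assert a coupling supported on a given relation. This covers FSD. It does not cover the order ranking A′ and B′, for which such a coupling would imply FSD.

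On the negative side, Romano (1990) shows that permutation tests for means fail when both variances and sample sizes differ; see also Chung and Romano (2013). Baringhaus and Grübel (2009, Section 3.2) exhibit this failure for the pooled bootstrap under the increasing convex order, and repair it by switching the resampling weights. Our first pair of cards is an instance of their observation. These works treat particular hypotheses. We know of no earlier characterization of the orders for which the unmodified test is asymptotically valid.

Our description of an order by all its utilities follows Müller (1997). The examples we find are connected to the matrix monotone functions of Löwner (1934), Dobsch (1937) and Sparr (1980), which Hansen (2010) studies as utility functions. Dominance after adding independent noise is the subject of Pomatto, Strack and Tamuz (2020). One of our proofs adapts the Nagumo-type criterion for flow-invariant sets (Brezis, 1970).

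### 1.3 Contribution and Outline

Section 2 fixes the setting, in which orders are generated by continuous utilities on a compact space. Section 3 shows that the test is asymptotically valid for every generating Donsker class, every sample size ratio and every level below 1/2 exactly when the order is Möbius invariant (Theorem 1). This determines how far the unconditional version of the theorem of Jansen et al. extends. For uniformly Donsker classes, the guarantee is also uniform away from degenerate laws.

Section 4 constructs the extreme Möbius invariant orders (Theorem 2) and identifies the valid members of two natural families (Theorems 3 and 4). Section 5 discusses limitations. The proofs are in the Appendix.

## 2. The Setting: Dominance Orders and Their Tests

### 2.1 Orders, Utilities and Generators

Let the consequence space $C$ be compact and metrizable, for instance a finite set, $[0,\infty]$ or $[-\infty,\infty]$. A *law* is a Borel probability measure on $C$, and $Pf=\int f\,dP$. Functions carry the supremum norm and signed measures the total variation norm.

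**Definition 1.** A set $\mathcal G$ of continuous real functions on $C$ generates the **dominance order**
$$P\precsim Q\quad:\Longleftrightarrow\quad Pg\le Qg\ \text{ for all } g\in\mathcal G .$$
A **utility** of $\precsim$ is a bounded Borel function $f$ with $Pf\le Qf$ whenever $P\precsim Q$. A **generator** is a countable, uniformly bounded set $\mathcal F$ of utilities, containing $0$, such that $Pf\le Qf$ for all $f\in\mathcal F$ implies $P\precsim Q$.

Countability only serves to avoid measurability questions. Generators may contain discontinuous functions, such as indicators of upper sets.

We write $K$ for the set of continuous utilities. By the Hahn–Banach theorem, $K$ is the closed convex cone spanned by $\mathcal G$ and the constants. The signed measures that are nonnegative on $K$ form the cone
$$K^*=\{c(Q-P):c\ge0,\ P\precsim Q\}.$$
Inclusions between orders refer to their sets of ranked pairs, so a larger order has fewer utilities.

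### 2.2 The Test

We observe independent i.i.d. samples of sizes $m$ and $n$ from $P$ and $Q$, with empirical laws $\hat P$ and $\hat Q$. Put $N=m+n$ and $r=\sqrt{mn/N}$. The hypothesis $P\precsim Q$ is tested with
$$T=r\sup_{f\in\mathcal F}(\hat Pf-\hat Qf).$$
Up to sign and scale, this is the statistic of Jansen et al. (2025). Let $T^*$ be its value after resampling from the pooled data, either without replacement (*permutation test*) or with replacement (*pooled bootstrap*). The test rejects if $\Pr^*(T^*\ge T)\le\alpha$, where $\Pr^*$ conditions on the data. All four theorems hold for either scheme.

**Definition 2.** The test based on $\mathcal F$ is **valid at $(\alpha,\lambda)$** if
$$\limsup \Pr\nolimits_{P,Q}(\text{reject})\le\alpha\qquad\text{as } N\to\infty,\ m/N\to\lambda,$$
for all $P\precsim Q$ such that $\mathcal F$ is $P$- and $Q$-Donsker. Throughout, $\alpha\in(0,1/2)$ and $\lambda\in(0,1)$.

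Let $\rho_P(f)$ be the standard deviation of $f$ under $P$. We call $\mathcal F$ *uniformly Donsker* over a set $\mathcal P$ of laws if two conditions hold. At each radius, its $\rho_P$-covering numbers are bounded over $P\in\mathcal P$. Moreover, its empirical process is asymptotically $\rho_P$-equicontinuous, uniformly over $P\in\mathcal P$. For finite $\mathcal P$ this is the ordinary Donsker property. Bounded VC-subgraph classes have it over all laws (van der Vaart and Wellner, 1996, Sections 2.6 and 2.8).

## 3. The Exact Range of Validity

Suppose $P\precsim Q$. Asymptotically, only utilities $f$ with $Pf\approx Qf$ contribute to $T$. If $Pf=Qf$, then $r(\hat Pf-\hat Qf)$ and its resampled version have limiting variances
$$\tau^2=(1-\lambda)\operatorname{Var}_Pf+\lambda\operatorname{Var}_Qf,\qquad \sigma^2=\lambda\operatorname{Var}_Pf+(1-\lambda)\operatorname{Var}_Qf, \tag{1}$$
respectively. We therefore need orders under which equal means force equal variances. This turns out to be a closure property of the utilities.

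**Definition 3.** A dominance order is **Möbius invariant** if
$$\frac{f}{1-sf}\in K\qquad\text{whenever } f\in K,\ s\in\mathbb R \text{ and } sf<1 \text{ on } C .$$

Since $K$ is always closed under increasing affine maps, this means closure under all increasing maps $x\mapsto(ax+b)/(cx+d)$ with no pole in $[\min f,\max f]$. FSD has this property, because its utilities are closed under every continuous increasing map.

**Theorem 1.** *For a dominance order $\precsim$, the following are equivalent:*

*i) The order is Möbius invariant.*

*ii) For every generator, the test is valid at every $(\alpha,\lambda)$.*

*iii) There are $\alpha$ and $\lambda_1<1/2<\lambda_2$ such that, for every generator, the test is valid at $(\alpha,\lambda_1)$ and $(\alpha,\lambda_2)$.*

*Suppose these conditions hold, the generator $\mathcal F$ is uniformly Donsker over $\mathcal P$, and $v>0$. Then, as $N\to\infty$ with $m/N\to\lambda$,*
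$$\limsup\ \sup\Bigl\{\Pr\nolimits_{P,Q}(\text{reject}):P,Q\in\mathcal P,\ P\precsim Q,\ \sup_{f\in\mathcal F}\operatorname{Var}_{(P+Q)/2}f>v\Bigr\}\le\alpha. \tag{2}$$

*Proof.* See Appendix A2. □

Jansen et al. declare an act to lie in the choice set when its tests against all competitors reject. An act outside the choice set is dominated by some competitor, so this procedure inherits the guarantee. Conversely, the counterexamples in our proof have $P\ne Q$. For antisymmetric orders they therefore also invalidate the choice set test with two acts.

**Example 2.** Consider cards A and B under second-order dominance (SSD) on $\{0,1,2\}$, with generator $\{0,\,x,\,\min(x,1)\}$ and $\lambda=1/5$. The two nonzero functions have pooled variances $0.2$ and $0.09$. With $\Phi$ the standard normal distribution function, the limit of $\Pr^*(T^*\ge0.78)$ is at most
$$\Phi(-0.78/\sqrt{0.2})+\Phi(-0.78/0.3)<0.05 .$$
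For $f(x)=x$ the means agree and $\tau^2=0.8$. At level 5%, the rejection probability is thus asymptotically at least $\Phi(-0.78/\sqrt{0.8})>0.19$.

## 4. Valid Orders Between FSD and EU

### 4.1 Two Extreme Orders

We first ask how close a valid order can come to EU and to SSD. Put
$$\varphi_t(x)=\frac{x}{x+t(1-x)},\qquad x\in[0,1],\ t>0 .$$
By SSD on $[0,\infty]$ we mean the order generated by the continuous, nondecreasing, concave real functions.

**Theorem 2.**

*i) Let $u$ be continuous on $C$ with minimum $0$ and maximum $1$. The order $\precsim_u$ generated by $\{\varphi_t\circ u:t>0\}$ is the largest Möbius invariant order having $u$ as a utility.*

*ii) On $C=[0,\infty]$ there is a smallest Möbius invariant order containing SSD. Its continuous utilities are exactly the continuous nondecreasing $f$ for which $1/(f(\infty)+\varepsilon-f)$ is concave for every $\varepsilon>0$.*

*Proof.* See Appendix A2. □

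Taking $u(x)=x/(1+x)$ in part i) gives the order
$$P\precsim_u Q\quad\Longleftrightarrow\quad \int\frac{x}{x+t}\,dP\le\int\frac{x}{x+t}\,dQ\ \text{ for all }t>0. \tag{3}$$
Its generating functions are strictly concave, so it ranks every pair that SSD ranks. Their subgraphs are nested, so they form a VC-subgraph class and (2) applies over all laws. Risk aversion as such is therefore no obstacle to the permutation test.

**Example 3.** For cards A′ and B′, take $u(x)=x/3$. Then
$$(Q-P)(\varphi_t\circ u)=\frac{(t-1)^2}{2(1+2t)(2+t)}\ge0 .$$
Only the risk-neutral customer, $t=1$, is indifferent. Both cards have variance $3/4$, so the two quantities in (1) agree.

**Remark 1.** For each $k$, the continuous functions on $[0,1]$ that are monotone on $k\times k$ Hermitian matrices generate a Möbius invariant order. The reason is that increasing Möbius maps preserve the matrix order. The case $k=1$ is FSD. By Löwner's theorem, imposing all $k$ at once gives $\precsim_u$ with $u(x)=x$.

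### 4.2 Prudence and Noise

For $\kappa\in[1,2)$, let $\mathcal G_\kappa$ consist of the continuous real functions $u$ on $[0,\infty]$ that are three times continuously differentiable on $(0,\infty)$ and satisfy
$$u'>0,\qquad u'u'''\ge\kappa\,(u'')^2 .$$
In economic terms, absolute prudence $-u'''/u''$ is at least $\kappa$ times absolute risk aversion $-u''/u'$. The case $\kappa=1$ is nonincreasing absolute risk aversion.

**Theorem 3.** *For $\kappa\in[1,2)$, the order generated by $\mathcal G_\kappa$ is Möbius invariant if and only if $\kappa=3/2$.*

*Proof.* See Appendix A2. □

The case $\kappa=3/2$ is the classical condition for monotonicity on $2\times2$ matrices (Dobsch, 1937).

Our second family arises from smoothing. For a distribution function $\Psi$, put $\Psi_t=\Psi(\cdot-t)$ and $\mathcal F_\Psi=\{0\}\cup\{\Psi_t:t\in\mathbb Q\}$ on $C=[-\infty,\infty]$. The resulting order is FSD after subtracting independent noise with distribution $\Psi$. The statistic $T$ is the kernel-smoothed one-sided Kolmogorov–Smirnov statistic. In this family, failure already occurs for the natural generator.

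**Theorem 4.** *Let $\Psi$ have a positive, Lipschitz continuous density of bounded variation. The test based on $\mathcal F_\Psi$ is valid at every $(\alpha,\lambda)$ if and only if*
$$\Psi(x)=\frac1{1+e^{-(x-a)/b}}\qquad\text{for some } a\in\mathbb R,\ b>0.$$
*Otherwise, for each $\lambda$ on at least one side of $1/2$, there are laws $P\precsim Q$ on $\mathbb R$ under which the test asymptotically exceeds every sufficiently small level.*

*Proof.* See Appendix A2. □

For example, Gaussian smoothing of any fixed bandwidth gives an invalid test of its own dominance hypothesis, while logistic smoothing gives a valid one.

## 5. Summary, Discussion, and Future Research

### 5.1 Summary

Möbius invariance is necessary and sufficient for the pooled resampling tests of a dominance order to be asymptotically valid across generators and sample size ratios. The valid range extends from FSD to the orders $\precsim_u$, and it cannot be pushed further towards expected utility.

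### 5.2 Discussion and Future Research

The guarantee is asymptotic, and the variance restriction in (2) cannot be dropped. An example in the spirit of Bahadur and Savage (1956) shows why. Under (3) we have $\delta_{1+\varepsilon}\precsim_u(1-\varepsilon)\delta_1+\varepsilon\delta_\infty$. For these laws, the permutation $p$-value equals $1/\binom Nm$ with probability at least $(1-\varepsilon)^n$.

The necessity part of Theorem 1 produces one failing generator and does not assert that all generators fail. It also leaves open which orders are valid on just one side of $\lambda=1/2$. At $\lambda=1/2$ itself, our proof gives validity for every dominance order. Finally, our results do not restrict other calibrations, such as that of Baringhaus and Grübel (2009).

## Appendix

### A1. Auxiliary Results

Put $H_N=(mP+nQ)/N$ and
$$Z(f)=r\bigl[(\hat P-P)f-(\hat Q-Q)f\bigr],\qquad Z^*(f)=r(\hat P^*f-\hat Q^*f),$$
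where stars denote resampled quantities. We use the following published results.

**(F1) Resampling.** We have $\mathbb E^*Z^*(f)^2\le2\|f\|^2$. Let $m/N\to\lambda$, and take finitely many uniformly bounded functions whose covariance matrix under $H_N$ tends to $\Sigma$. The functions and laws may depend on $N$. Then the conditional law of $Z^*$ at these functions tends to $N(0,\Sigma)$ in probability. This follows from the combinatorial central limit theorem (Hájek, 1961), or from Lindeberg's theorem for the bootstrap.

For fixed $P,Q$ and a bounded class that is Donsker for both, $Z^*$ converges as a process, conditionally in probability, to the Brownian bridge of $\lambda P+(1-\lambda)Q$ (van der Vaart and Wellner, 1996, Section 3.7).

**(F2) Gaussian inequalities.** For a centered Gaussian vector $G$, the events $\{|G_1|\le c_1\}$ and $\{|G_j|\le c_j\text{ for all }j\ge2\}$ are nonnegatively correlated (Šidák, 1967). The function $t\mapsto\Pr(\max_jG_j\le t)$ is log-concave (Prékopa, 1973). If $S$ is the almost surely finite supremum of countably many jointly Gaussian centered variables with variances at most $\sigma^2$, then $\mathbb ES<\infty$ and $\Pr(S\ge\mathbb ES+t)\le e^{-t^2/(2\sigma^2)}$ for $t>0$ (Adler and Taylor, 2007, Theorem 2.1.1).

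**(F3) Approximate supporting functionals.** If $g\in K$, $\nu\in K^*$ and $\nu g\le\eta^2$ with $\eta>0$, then there are $g'\in K$ and $\nu'\in K^*$ with $\nu'g'=0$, $\|g-g'\|\le\eta$ and $\|\nu-\nu'\|\le\eta$. This is the lemma of Brøndsted and Rockafellar (1965), applied to the convex indicator function of $K$.

The next lemma links Definition 3 to (1).

**Lemma 1.**

*a) Let $\precsim$ be Möbius invariant, $P\precsim Q$ and $\nu=Q-P$. Every utility $f$ with $\|f\|\le1$ satisfies $|\nu(f^2)|\le5\sqrt{\nu f}$.*

*b) Conversely, suppose that $\nu(f^2)=0$ for all $f\in K$ and $\nu\in K^*$ with $\nu f=0$. Then $\precsim$ is Möbius invariant.*

*Proof.* **a)** First let $f$ be continuous. For $|s|\le1/2$,
$$0\le\nu\Bigl(\frac f{1-sf}\Bigr)=\nu f+s\,\nu(f^2)+s^2\nu\Bigl(\frac{f^3}{1-sf}\Bigr)\le\nu f+s\,\nu(f^2)+4s^2 .$$
Take $s=\pm\sqrt{\nu f}/4$ if $\nu f>0$, and let $s\to0$ from both sides otherwise.

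For a general utility $f$, it suffices to show that $f$ lies in the $L^1(P+Q)$-closure of $K_1=\{g\in K:\|g\|\le1\}$. If it does not, separation gives a signed measure $\mu$ and $b\ge0$ with $\mu g\le b<\mu f$ for all $g\in K_1$.

The set $D=\{\mu':\|\mu'\|\le b\}-K^*$ is convex and weak* closed. If $\mu\notin D$, some continuous $g$ satisfies
$$\mu g>b\|g\|+\sup_{\nu'\in K^*}(-\nu'g).$$
Finiteness of the supremum forces $g\in K$, and then $\mu g>b\|g\|$ contradicts the choice of $b$. Hence $\mu=\mu'-\nu'$ with $\|\mu'\|\le b$ and $\nu'\in K^*$. Since $f$ is a utility, $\mu f\le b$, which is again a contradiction.

**b)** For continuous $h$, duality gives
$$\operatorname{dist}(h,K)=\max\{-\nu h:\nu\in K^*,\ \|\nu\|\le1\}.$$
Write $d$ for this distance and let $\nu$ attain the maximum. We claim that
$$|\nu(h^2)|\le3\|h\|\,d. \tag{4}$$

Choose $g\in K$ with $\|h-g\|\le d+\eta^2$. Then $\nu g\le\eta^2$. Take $g',\nu'$ from (F3). By hypothesis $\nu'(g'^2)=0$, so
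$$|\nu(h^2)|\le\|h^2-g'^2\|+\eta\|g'\|^2,\qquad \|h-g'\|\le d+\eta+\eta^2 .$$
Letting $\eta\to0$ gives $|\nu(h^2)|\le d(2\|h\|+d)$. As $d\le\|h\|$, this proves (4).

Now let $f\in K$ with $sf<1$, and put $h_\theta=f/(1-\theta sf)$ for $\theta\in[0,1]$. Then $\partial_\theta h_\theta=sh_\theta^2$. The function $d(\theta)=\operatorname{dist}(h_\theta,K)$ is Lipschitz, and $d(0)=0$.

Let $\theta$ be an interior point of differentiability, and let $\nu$ be a maximizer for $h_\theta$. The function $\theta'\mapsto-\nu h_{\theta'}$ touches $d$ from below at $\theta$. By (4),
$$d'(\theta)=-s\,\nu(h_\theta^2)\le3|s|\,\|h_\theta\|\,d(\theta).$$
Gronwall's inequality gives $d(1)=0$, that is, $f/(1-sf)\in K$. □

### A2. Proofs of the Theorems

#### Proof of Theorem 1

**i) implies (2).** Rescale so that $\|f\|\le1$ on $\mathcal F$. Choose admissible pairs $P_N\precsim Q_N$ and a subsequence along which the rejection probabilities tend to the left side of (2). Put
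$$\nu_N=Q_N-P_N,\qquad d_N(f,g)=\rho_{P_N}(f-g)+\rho_{Q_N}(f-g).$$
The $d_N$-covering numbers of $\mathcal F$ are bounded in $N$. For each $\varepsilon>0$ there is a $k$ with
$$\limsup_N\Pr\Bigl(\sup_{d_N(f,g)\le1/k}|Z(f)-Z(g)|>\varepsilon\Bigr)\le\varepsilon. \tag{5}$$
In particular, $\sup_{\mathcal F}|Z|$ is bounded in probability.

Let $\mathcal F_N=\{f\in\mathcal F:\nu_Nf\le N^{-1/4}\}$, which contains $0$. We have $T=\sup_{\mathcal F}(Z(f)-r\nu_Nf)$, where $\nu_Nf\ge0$ and $rN^{-1/4}\to\infty$. Hence
$$\Pr\Bigl(T\le\sup_{\mathcal F_N}Z\Bigr)\to1. \tag{6}$$

*Step 1: A common Gaussian limit.* For large $N$, choose $f_{N,0}\in\mathcal F$ with variance at least $v\min(\lambda,1-\lambda)$ under $H_N$. Choose $f_{N,1},f_{N,2},\ldots\in\mathcal F_N$ so that, for each $k$, the first $M_k$ of them form a $1/k$-net of $\mathcal F_N$. Allowing repetitions, we can take $M_k$ independent of $N$.

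Along a diagonal subsequence, all covariances of these functions under $H_N$ converge. Let $(G_j)_{j\ge0}$ be centered Gaussian with the limiting covariances. Then $G_0$ is nondegenerate. By (F1), the conditional finite-dimensional laws of $(Z^*(f_{N,j}))_{j\ge0}$ tend to those of $(G_j)_{j\ge0}$.

For $f,g\in\mathcal F_N$, apply Lemma 1a) to $f$, $g$ and $(f+g)/2$. Polarization gives
$$|\nu_N(fg)|\le15N^{-1/8}.$$
Thus the covariances of $f$ and $g$ under $P_N$, $Q_N$ and $H_N$ differ by $o(1)$. The covariance of $Z$ is $\frac nN\operatorname{Cov}_{P_N}+\frac mN\operatorname{Cov}_{Q_N}$. By Lindeberg's theorem, the finite-dimensional laws of $(Z(f_{N,j}))_{j\ge1}$ therefore tend to those of $(G_j)_{j\ge1}$.

This is the only use of Möbius invariance. For $\lambda=1/2$ it is unnecessary, since the covariance of $Z$ on $\mathcal F_N$ is then $\operatorname{Cov}_{H_N}+o(1)$ in any case.

*Step 2: No atoms at positive values.* Put $S=\max(0,\sup_jG_j)$. It is almost surely finite because $\sup_{\mathcal F}|Z|$ is bounded in probability.

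Fix $t>0$, set $\varepsilon=\min(t,1)/2$, and take $k$ from (5). Along a further diagonal subsequence, each $j\ge1$ has an index $\pi(j)\in\{1,\dots,M_k\}$ with $d_N(f_{N,j},f_{N,\pi(j)})\le1/k$ eventually. By (5) and the portmanteau theorem,
$$\Pr\bigl(|G_j-G_{\pi(j)}|\le\varepsilon\text{ for all }j\ge1\bigr)\ge\tfrac12 .$$
Applying Šidák's inequality repeatedly, first to finitely many indices, gives
$$\Pr(S\le t)\ge\tfrac12\prod_{j=0}^{M_k}\Pr(|G_j|\le\varepsilon)>0 .$$
By (F2), $t\mapsto\Pr(S\le t)$ is also log-concave on $(0,\infty)$. It is therefore continuous there.

*Step 3: The level.* Let $\alpha<\alpha'<1/2$. As $\Pr(S>0)\ge\Pr(G_0>0)=1/2$, Step 2 provides $c>0$ with $\Pr(S\ge c)=\Pr(S>c)=\alpha'$. For some $J$, we then have $\Pr(\max_{j\le J}G_j>c)>\alpha$.

By Step 1, $\Pr^*(T^*>c)>\alpha$ with probability tending to one. On this event, rejection requires $T>c$. For $\varepsilon\in(0,c)$, relations (5), (6) and Step 1 yield
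$$\limsup_N\Pr(T>c)\le\varepsilon+\Pr(S\ge c-\varepsilon).$$
Letting $\varepsilon\to0$ and then $\alpha'\to\alpha$ proves (2).

**i) implies ii).** Apply (2) with $\mathcal P=\{P,Q\}$. The only remaining case is that every $f\in\mathcal F$ is $(P+Q)$-almost everywhere constant. Then $T=T^*=0$ almost surely, and the test does not reject.

**ii) implies iii)** trivially.

**iii) implies i).** Suppose i) fails. By Lemma 1b), there are $P\precsim Q$ and $f\in K$ with $Pf=Qf$ and $\operatorname{Var}_Pf\ne\operatorname{Var}_Qf$. In (1),
$$\tau^2-\sigma^2=(1-2\lambda)(\operatorname{Var}_Pf-\operatorname{Var}_Qf).$$
Thus $\tau>\sigma>0$ for one $\lambda\in\{\lambda_1,\lambda_2\}$. With $z_\alpha=\Phi^{-1}(1-\alpha)$, fix $c\in(\sigma z_\alpha,\tau z_\alpha)$.

Take a dense sequence $(g_j)_{j\ge1}$ in $K_1$, and put
$$\mathcal F=\{0,f\}\cup\{\varepsilon2^{-j}g_j:j\ge1\}.$$
This is a generator. Its supremum-norm covering numbers at radius $\delta$ are $O(\log(1/\delta))$, so it is Donsker for every law. Applying Markov's inequality to $\varepsilon\sum_j2^{-j}|Z^*(g_j)|$ and using (F1), we obtain
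$$\Pr\nolimits^*(T^*\ge c)\le\Phi(-c/\sigma)+2\varepsilon/c+o_p(1).$$
For small $\varepsilon$, this is below $\alpha$ with probability tending to one. Since $T\ge Z(f)$,
$$\liminf\Pr(\text{reject})\ge\Phi(-c/\tau)>\alpha ,$$
contradicting iii). □

#### Proof of Theorem 2

**i)** We have $t\,\varphi_t(u)=u/(1-su)$ with $s=1-1/t<1$. Every Möbius invariant order with utility $u$ therefore has all $\varphi_t(u)$ as utilities, and so is contained in $\precsim_u$. Also $\varphi_1(u)=u$. It remains to show that $\precsim_u$ is Möbius invariant.

Put $\varphi_0=\mathbf 1_{(0,1]}$ and $\varphi_\infty=\mathbf 1_{\{1\}}$. For each $x$, the map $t\mapsto\varphi_t(x)$ is then continuous on $[0,\infty]$.

Any $f\in K$ is a uniform limit of functions $c_k+\int\varphi_t(u)\,d\mu_k(t)$ with positive measures $\mu_k$. Evaluation at points where $u=0$ and $u=1$ shows that the constants $c_k$ and the total masses converge. Passing to a weak subsequential limit gives
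$$f=c+\int_{[0,\infty]}\varphi_t(u)\,d\mu(t).$$

Let $\nu\in K^*$ with $\nu f=0$. The function $w(t)=\nu(\varphi_t(u))$ is nonnegative and vanishes $\mu$-almost everywhere. For distinct $s,t\in(0,\infty)$, direct calculation gives
$$\varphi_s\varphi_t=\frac{t\varphi_t-s\varphi_s}{t-s},\qquad \varphi_t^2=\varphi_t+t\,\partial_t\varphi_t .$$
Moreover, $\varphi_0\varphi_t=\varphi_t$ and $\varphi_\infty\varphi_t=\varphi_\infty$ for all $t\in[0,\infty]$.

Every zero of $w$ in $(0,\infty)$ is a minimum, so $w'$ vanishes there too. The identities thus show that $\nu(\varphi_s(u)\varphi_t(u))=0$ for any two zeros $s,t$ of $w$. Fubini's theorem gives $\nu(f^2)=0$, and Lemma 1b) applies.

**ii)** Let $L$ be the stated set of functions. It is closed, contains the constants, and is stable under positive scaling. It is stable under addition because $(v_1,v_2)\mapsto(1/v_1+1/v_2)^{-1}$ is increasing and concave on $(0,\infty)^2$. So $L$ is the cone of continuous utilities of the order it generates. Its members are concave, since $v\mapsto-1/v$ is increasing and concave. Hence this order contains SSD.

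Let $f\in L$ with $sf<1$, and put $g=f/(1-sf)$. For $c>f(\infty)$ with $sc<1$, the function
$$\Bigl(\frac c{1-sc}-g\Bigr)^{-1}=\frac{(1-sc)^2}{c-f}+s(1-sc)$$
is concave. This is the defining condition for $g$ for all small $\varepsilon$. Larger values follow by composing with the increasing concave maps $v\mapsto v/(1+\delta v)$, $\delta>0$. Thus $g\in L$.

Finally, let $f$ be a continuous utility of any Möbius invariant order containing SSD. All such utilities are nondecreasing and concave. Applying Definition 3 to $f-f(\infty)$ with $s=1/\varepsilon$ shows that $1/(f(\infty)+\varepsilon-f)$ is again such a utility. Hence $f\in L$, which proves minimality. □

#### Proof of Theorem 3

Given $u'>0$, the defining inequality is equivalent to the linear conditions
$$u'''-2\kappa a\,u''+\kappa a^2u'\ge0\qquad\text{for all }a\in\mathbb R .$$
So $\mathcal G_\kappa$ is stable under positive combinations and addition of constants, and $K$ is its closure. The linear conditions pass to uniform limits in the sense of distributions. Consequently, every $u\in K$ that is smooth with $u'>0$ on $(0,\infty)$ lies in $\mathcal G_\kappa$.

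Let $\mathcal Su=u'''/u'-\frac32(u''/u')^2$ be the Schwarzian derivative. The defining inequality reads
$$D(u):=\mathcal Su+(\tfrac32-\kappa)(u''/u')^2\ge0 .$$
For $u_s=u/(1-su)$, we have
$$u_s'>0,\qquad \mathcal Su_s=\mathcal Su,\qquad \frac{u_s''}{u_s'}=\frac{u''}{u'}+\frac{2su'}{1-su}.$$
If $\kappa=3/2$, it follows that $\mathcal G_\kappa$ is stable under these maps, and hence so is its closure.

If $\kappa\ne3/2$, take $u=-e^{-x}$ for $\kappa=1$ and $u=-(1+x)^{-(2-\kappa)/(\kappa-1)}$ for $\kappa>1$. Then $u\in\mathcal G_\kappa$, $D(u)=0$, and
$$\partial_sD(u_s)\big|_{s=0}=4(\tfrac32-\kappa)\,u''\ne0 .$$
So $D(u_s)$ is negative at $x=1$ for some small $s$, and $u_s\notin K$. □

#### Proof of Theorem 4

If $\Psi$ is logistic, then $\Psi_t=\varphi_{e^{t/b}}\circ\Psi$, and validity follows from Theorems 1 and 2i).

Now suppose $\Psi$ is not logistic. Write $\psi$ for its density and $\psi_t=\psi(\cdot-t)$. Being Lipschitz and integrable, $\psi$ vanishes at $\pm\infty$ and is square integrable. Unmarked integrals below are Lebesgue integrals over $\mathbb R$.

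*Step 1: A perturbation that changes the second moment.* The function $\Psi^2$ is not a linear combination of $1$, $\Psi$ and $\psi$. Otherwise, taking limits at $\pm\infty$ would give $\Psi(1-\Psi)=b\psi$ with $b>0$, which is the logistic equation. Hence some finitely supported signed measure $\mu$ on $\mathbb R$ annihilates $1$, $\Psi$ and $\psi$, but not $\Psi^2$.

The step function $\ell(x)=\mu((x,\infty))$ has compact support. By Fubini's theorem and a Taylor expansion,
$$\int\ell\psi_t=\mu\Psi_t=O(\min(t^2,1)),\qquad 2\int\ell\Psi\psi=\mu(\Psi^2)\ne0 .$$
Put $\beta=\int\psi^2$. For some $c>0$,
$$\int(\beta-\psi)\psi_t=\tfrac12\int(\psi-\psi_t)^2\ge c\min(t^2,1).$$
Indeed, the middle term is continuous, is positive for $t\ne0$, and tends to $\beta$ at infinity. Near zero, apply Fatou's lemma to the difference quotients.

For a suitable small $s$, the function $k=\beta-\psi+s\ell$ therefore has two properties. The function $w(t)=\int k\psi_t$ is nonnegative with its only zero at $0$, and $\int k\Psi\psi\ne0$.

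*Step 2: Laws on $\mathbb R$ with equal means and unequal variances.* Choose $A>0$ with $k\ge\beta/2$ outside $[-A,A]$. For $L\ge1$, define
$$e(t)=\int_{-A}^A\psi_t,\qquad \chi(x)=\sup_{|t|\ge|x|-1}\sqrt{e(t)},\qquad \chi_L=\min(1,L\chi).$$
Each $\chi_L$ is positive, has bounded variation and vanishes at $\pm\infty$. As $L\to\infty$, it equals one on intervals that exhaust $\mathbb R$. Also,
$$\int\chi_L\psi_t\ge\sqrt{e(t)}\int_{-1}^1\psi .$$
The continuous functions
$$w_L(t)=\frac{\int k\chi_L\psi_t}{\int\chi_L\psi_t}$$
therefore tend to $w$ locally uniformly. They satisfy $w_L(t)\ge\beta/2-O(\sqrt{e(t)})$ uniformly in $L$, and $e(t)\to0$ as $|t|\to\infty$. For large $L$, it follows that $w_L$ attains its minimum $c_L$ at a point $t_L$, with $c_L\to0$ and $t_L\to0$.

The function $(k-c_L)\chi_L$ has bounded variation and vanishes at $\pm\infty$. It thus equals $\nu((x,\infty))$ almost everywhere, for a signed measure $\nu$ on $\mathbb R$ of total mass zero. By construction, $\nu\Psi_t\ge0$ for all $t$, with equality at $t_L$. Moreover,
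$$\nu(\Psi_{t_L}^2)=2\int(k-c_L)\chi_L\Psi_{t_L}\psi_{t_L}\longrightarrow2\int k\Psi\psi\ne0 .$$
Fix a large $L$, translate, and normalize the Jordan decomposition of $\nu$. This gives laws $P_0\precsim Q_0$ on $\mathbb R$ with
$$P_0\Psi=Q_0\Psi,\qquad P_0(\Psi^2)\ne Q_0(\Psi^2).$$

*Step 3: A law whose variance profile has a single peak.* Let $R'=(\delta_0+\delta_1)/2$ and $V(t)=\operatorname{Var}_{R'}\Psi_t$. The function $V$ is positive and continuous, and vanishes at $\pm\infty$. Choose a compact interval $I$ outside which $V<\frac12\max V$.

For a sufficiently negative $x$, the function $q(t)=R'\Psi_t-\Psi(x-t)$ is positive and strictly decreasing on $I$. This holds because $\psi$ is positive and vanishes at $-\infty$. For $R=(1-\theta)R'+\theta\delta_x$,
$$\operatorname{Var}_R\Psi_t=(1-\theta)\bigl(V(t)+\theta q(t)^2\bigr).$$
If $0<\theta<\frac12\max V$, all maximizers lie in $I$.

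The function $\theta\mapsto\max_t(V(t)+\theta q(t)^2)$ is convex, and every maximizer $t$ provides the subgradient $q(t)^2$. At a point $\theta$ of differentiability, the maximizer is therefore unique. Fix such a $\theta$ and translate $R$ so that the maximizer is $0$.

*Step 4: Failure of the test.* Take any $\lambda$ with
$$\gamma:=(1-2\lambda)\bigl(P_0(\Psi^2)-Q_0(\Psi^2)\bigr)>0 .$$
Put $P=(1-\eta)R+\eta P_0$ and $Q=(1-\eta)R+\eta Q_0$. Then $P\precsim Q$ and $P\Psi=Q\Psi$.

Let $V_\eta(t)$ be the variance of $\Psi_t$ under $\lambda P+(1-\lambda)Q$. Uniformly in $t$,
$$V_\eta(t)=V_0(t)+\eta B(t)+O(\eta^2)$$
for a bounded continuous function $B$. By Step 3, the maximizers of $V_\eta$ tend to $0$ as $\eta\to0$. Hence
$$\bar\sigma^2:=\sup_tV_\eta(t)=V_\eta(0)+o(\eta).$$
By (1), the limiting variance of $Z(\Psi)$ is $\tau^2=V_\eta(0)+\eta\gamma$. Fix $\eta>0$ so small that $\tau>\bar\sigma$.

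The class $\mathcal F_\Psi$ has nested subgraphs, so it is Donsker for every law. By (F1), $T^*$ tends conditionally in law to a Gaussian supremum $S$ whose variables have variances at most $\bar\sigma^2$. Put
$$c_\alpha=\mathbb ES+\bar\sigma\sqrt{2\log(2/\alpha)} .$$
By (F2), $\Pr^*(T^*\ge c_\alpha)<\alpha$ with probability tending to one. Since $T\ge Z(\Psi)$,
$$\liminf\Pr(\text{reject})\ge\Phi(-c_\alpha/\tau).$$
As $\alpha\to0$, we have $c_\alpha/z_\alpha\to\bar\sigma<\tau$. The right side therefore exceeds $\alpha$ for all sufficiently small $\alpha$. □
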